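# Lossless Hybrid Approximation and the Memory Cost of Expectation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A hybrid approximation algorithm turns each sampled scenario into a correction of a deterministic model and then discards it, whereas the sample-average approximation (SAA) stores every scenario. This work determines how much memory is needed to obtain the exact SAA solution for $K$ independent scenarios in one pass, with high probability and in fixed dimension. For convex piecewise-linear scenario functions with nonrandom slopes, expectation constraints are shown to change the answer. Without them, the worst case over all distributions is $\Theta(K^{1/2})$. With them, it is $\Theta(K^{3/4})$ when the constraints are uniformly strictly feasible, uniformly binding, and the kink locations have bounded densities. It becomes $\Theta(K)$ if either of the last two conditions is removed. The order $K^{1/2}$ is recovered under calmness and margin conditions, which are verified for nondegenerate instances of a generator dispatch problem with a Conditional Value-at-Risk constraint. The upper bounds are attained by a hybrid algorithm that discards a scenario only when doing so is expected to lose nothing. The lower bounds count real registers and apply to all one-pass algorithms based on arithmetic, comparisons and polynomial roots. The hard instances may depend on $K$.

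**Keywords** Stochastic Hybrid Approximation · Sample-Average Approximation · Expected-Value Constraints · Memory Lower Bounds

## 1 Introduction

Planning models often control risk through a constraint on an expected value. An example is the scheduling of generators under a bound on the Conditional Value-at-Risk (CVaR) of the balancing cost [1] [2]. Such models are solved from samples, and methods differ greatly in how much of the sample they keep.

The sample-average approximation keeps all of it [3], and decomposition methods revisit every scenario for each new cut [4]. The hybrid procedure of Cheung and Powell [5] uses each scenario once, to correct the slope of a deterministic model. Tinoco De Rubira and Hug [1] extend that procedure to expectation constraints. In their dispatch experiments, it reaches the cost and risk of a 1000-scenario SAA solution with 0.14–0.16 gigabytes of memory instead of 8.4–13.

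This agreement is only approximate. However, recourse functions are typically piecewise linear or quadratic, and nothing is lost by replacing a scenario with the piece that is active around the final solution. The difficulty is that this solution is unknown when the scenario arrives. Two questions follow. How many scenarios must a hybrid model retain in order to reproduce the SAA solution exactly? Does the step taken in [1], from an expected objective to expectation constraints, have a price?

The closest earlier result is due to Munro and Paterson [6]. They show that $\Theta(\sqrt K)$ stored elements are necessary and sufficient for comparison-based selection of the median of a randomly ordered stream in one pass. Multi-pass versions appear in [7]. Scenarios that share an active piece are aggregated by the quantile regression method of Portnoy and Koenker [8] and by adaptive partition methods [9] [10], but these return to the full sample to check or refine the aggregation. Streaming linear programming with many constraints also uses several passes [11], and recent subgradient methods for nonsmooth SAA aim at statistical accuracy [12]. I am not aware of earlier one-pass bounds for exact solutions under expectation constraints.

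Both questions are answered here, as summarized in Table 1.

**Table 1** Worst-case memory for an exact one-pass solution, with dimension, class constants and failure probability fixed

| Problem class | Memory | Theorems |
|---|---|---|
| Linear recourse, no expectation constraints, any distribution | $\Theta(K^{1/2})$ | 1, 4 |
| Linear recourse, Slater point, binding constraints, bounded densities | $\Theta(K^{3/4})$ | 2, 4 |
| Second row without bounded densities (one constraint) | $\Theta(K)$ | 4 |
| Second row without binding constraints (two constraints) | $\Theta(K)$ | 4 |
| Slater point, calm solution, margin condition | $\Theta(K^{1/2})$ | 3, 5 |

The exponent $3/4$ has a simple origin. Sampling shifts the level of a constraint by about $K^{-1/2}$. Such a shift can move the solution by $K^{-1/4}$, past $K^{3/4}$ kinks, even when the multiplier is of order one. The results concern exact solutions, so they place no restriction on methods that seek only asymptotic convergence, such as that of [1].

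Several ideas are borrowed. Retaining the data on which plausible solutions disagree comes from [6] and from active learning [13]. Lemma 4 is related to proximity arguments [14] [15], Lemma 5 adapts a margin argument from classification [16], and Lemma 6 follows the perturbation approach of [17]. Transcendence degree is used for communication lower bounds in [18].

Section 2 states the problem and Section 3 describes the algorithm. Sections 4 and 5 contain the upper and lower bounds. Section 6 treats the dispatch model of [1], and Section 7 concludes.

## 2 General Problem

The problem of interest is

$$\underset{x\in\mathscr X}{\text{minimize}}\ \ \mathscr F(x):=\mathbb E[F(x,w)]\quad\text{subject to}\quad \mathscr G(x):=\mathbb E[G(x,w)]\le 0,\tag{1}$$

where $\mathscr X\subset\mathbb R^n$ is a nonempty polytope and $G$ has $m\ge0$ components. Its optimal value is $\mathscr F^*$ and its Lagrangian is $\mathscr L(x,\lambda):=\mathscr F(x)+\lambda^T\mathscr G(x)$. The components of $H:=(F,G)$ are $H_0=F,H_1,\dots,H_m$.

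Independent scenarios $w_1,\dots,w_K$ arrive in order, and $K$ is known. With $\hat H_k=(\hat F_k,\hat G_k):=k^{-1}\sum_{j\le k}H(\cdot,w_j)$, the SAA problem at time $k$ is

$$\underset{x\in\mathscr X}{\text{minimize}}\ \ \hat F_k(x)\quad\text{subject to}\quad\hat G_k(x)\le0.\tag{2}$$

The Euclidean norm is $|\cdot|$, and $B(x,h)$ is the max-norm ball. The constant $M\ge1$ is fixed. The letter $c$ denotes positive constants that may change between occurrences and do not depend on $K$, $k$, or the parameter $\theta$ introduced below.

**Assumption 1 (Scenario Functions)** *Each $H_i$ is semialgebraic in $(x,w)$. For every $w$, it is convex, $M$-Lipschitz and bounded in absolute value by $M$ on $\mathscr X$. The diameter of $\mathscr X$ is at most $M$.*

**Assumption 2 (Linear Recourse)** *There are nonrandom sets $V_i$, each containing at most $M$ vectors of norm at most $M$, such that*

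$$H_i(x,w)=\max_{v\in V_i}\ \big(v^Tx+b_{iv}(w)\big).$$

Assumption 1 is in force throughout, and Assumption 2 only where stated. The latter covers two-stage linear programs with relatively complete recourse and random right-hand sides, as well as their CVaR terms. Under it, a scenario is identified with its vector of intercepts. A slope $v$ is *active* at $x$ if it attains the maximum. The set of kink directions is

$$A:=\{v-v'\mid v\neq v'\text{ belong to the same }V_i\}.$$

## 3 Lossless Hybrid Approximation Algorithm

Let $\mathscr V$ be a finite-dimensional space of semialgebraic functions on $\mathscr X$. Under Assumption 2, it is the space of affine functions. A scenario $w$ is *resolved* on $C\subset\mathscr X$ if each $H_i(\cdot,w)$ agrees on $C$ with a member of $\mathscr V$.

The algorithm maintains a polytope $C$, a list $S$ of scenarios, and a correction $\Delta\in\mathscr V^{1+m}$. Initially $C=\mathscr X$, $S$ is empty and $\Delta=0$. The powers of two are called *checkpoints*. Given $\theta\ge1$, let

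$$\tau_k:=\theta\sqrt K/k .$$

Iteration $k$ has three steps:

1. Append $w_k$ to $S$. Remove from $S$ every scenario that is resolved on $C$, and add the matching members of $\mathscr V$ to $\Delta$.
2. Form the model $(F_k,G_k):=k^{-1}\big(\Delta+\sum_{w\in S}H(\cdot,w)\big)$. Let $x_k$ minimize $F_k$ over $\{x\in C\mid G_k(x)\le0\}$, or report infeasibility.
3. If $k$ is a checkpoint and $x_k$ exists, shrink $C$ by one of the rules of Section 4.

Since $C$ never grows, the model equals $\hat H_k$ on $C$. A run is *lossless* if, for every $k\le K$, the region used in step 2 contains all solutions of (2). In that case $x_k$ solves (2) whenever (2) is feasible.

The *memory* of a run is the largest size of $S$ after step 1. The number of stored values needed for $C$ and $\Delta$ is independent of $K$. If only $x_K$ is wanted, step 2 can be restricted to the checkpoints and the last iteration.

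The sampling error is measured by

$$\varepsilon_k:=\max_i\Big(\sup_{\mathscr X}|e_{ki}|+\operatorname{Lip}(e_{ki})\Big),\qquad e_k:=\hat H_k-(\mathscr F,\mathscr G).$$

Let $\mathscr E_\rho$ be the event that $\varepsilon_l\le\rho\tau_k$ for all checkpoints $k\le K$ and all $l\ge k$.

**Lemma 1** *For each $\rho>0$, $\operatorname{Prob}(\mathscr E_\rho)\ge1-ce^{-\theta^2/c}$, where $c$ is independent of the distribution. Under Assumption 2, it depends only on $n,m,M$ and $\rho$.*

*Proof* The functions $H_i(x,\cdot)$ and $(H_i(x,\cdot)-H_i(y,\cdot))/|x-y|$ are bounded by $M$ and form a semialgebraic family. Their subgraphs therefore have finite VC dimension, bounded in terms of the number of parameters and the number and degrees of the defining polynomials [19]. A uniformly bounded class of this kind has expected uniform deviation $O(k^{-1/2})$ [20, Theorems 2.6.7 and 2.14.1]. Hence $\mathbb E\varepsilon_k\le c/\sqrt k$.

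Changing one scenario changes $\varepsilon_k$ by at most $4M/k$. The bounded-differences inequality [21] gives, for $t>0$,

$$\mathbb E e^{t\varepsilon_k}\le\exp\big(ct/\sqrt k+2M^2t^2/k\big).$$

The error $e_{l+1}$ is the average of its leave-one-out versions, so $(\varepsilon_l)$ is a reverse submartingale. Doob's inequality then yields

$$\operatorname{Prob}\Big(\sup_{l\ge k}\varepsilon_l>u/\sqrt k\Big)\le ce^{-u^2/c}.$$

Taking $u^2=\rho^2\theta^2K/k$ and summing over the checkpoints proves the claim. □

**Lemma 2** *Let $\alpha\in\{1/2,1\}$. Suppose that on $\mathscr E_\rho$ the run is lossless and the region after checkpoint $k$ lies in a nonrandom set $C_k^*$. Suppose also that a scenario is unresolved on $C_k^*$ with probability at most $c\tau_k^\alpha$. Then, with probability at least $1-ce^{-\theta^2/c}$, the run is lossless and has memory at most $c\theta^\alpha K^{1-\alpha/2}$.*

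*Proof* If $\theta>\sqrt K$, the memory bound is trivial, so assume otherwise. During iterations $k+1,\dots,2k$, the list contains only scenarios among the first $2k$ that are unresolved on $C_k^*$. Their number is binomial with mean at most

$$N:=2c\theta^\alpha K^{1-\alpha/2}.$$

Taking $c\ge1$ gives $N\ge\theta\sqrt K$. By Chernoff's bound, the number exceeds $2N$ with probability at most $e^{-N/3}$. The sum over checkpoints is at most

$$(1+\log_2K)e^{-\theta\sqrt K/3}\le ce^{-\theta^2/6}.$$

Lemma 1 completes the proof. □

**Lemma 3** *Under Assumption 2, let points $y_a$, $a\in A$, be given. If a slope $\sigma$ of $H_i(\cdot,w)$ is active at every $y_a$, then it is active on all of $\{x\mid a^Tx\le a^Ty_a\ \forall a\in A\}$.*

*Proof* Let $v\in V_i\setminus\{\sigma\}$ and $a=v-\sigma$. Every $x$ in the set satisfies $a^Tx\le a^Ty_a\le b_{i\sigma}(w)-b_{iv}(w)$. □

## 4 Upper Bounds

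In each case, losslessness is proved by induction over the checkpoints. The invariant is that the region after checkpoint $k$ contains every solution of (2) at every time $l\ge k$.

### 4.1 No Expectation Constraints

Suppose that $m=0$ and Assumption 2 holds. The *tilt rule* computes, for each $a\in A$, a minimizer $y_a$ of $F_k(x)-\tau_ka^Tx$ over $C$. It then adds the inequalities $a^Tx\le a^Ty_a$ to $C$.

Let $A'$ consist of $A$ and the normals in an inequality description of $\mathscr X$. The vector $(a^Td)_{a\in A'}$ has only finitely many sign patterns. Hence there is a $\kappa\ge1$ with the following property. Every $d\in\mathbb R^n$ has a companion $\tilde d$ with the same sign pattern such that $|\tilde d|\le\kappa$ and every nonzero $|a^T\tilde d|$, $a\in A'$, is at least one.

**Lemma 4** *Let $C$ be a polytope with normals in $A'$, and let $x$ minimize $\hat F_l$ over $C$. There is a random pair $(j,\sigma)$, with $j$ uniform on $\{1,\dots,l\}$ and $\sigma$ a slope of $F(\cdot,w_j)$, that has the following property. Whenever $y$ minimizes $\hat F_l(z)-u^Tz$ over $z\in C$ and $d=y-x$,*

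$$\operatorname{Prob}(\sigma\text{ is not active at }y)\le u^T\tilde d .$$

*Proof* The subdifferential of each scenario function is the convex hull of its active slopes. By optimality, $\sigma$ can therefore be chosen active at $x$, with $\nu:=-\mathbb E\sigma$ in the normal cone $N_C(x)$. Using the same $j$, choose $\sigma'$ active at $y$, with $\nu':=u-\mathbb E\sigma'\in N_C(y)$.

Adding the two inequalities that express activity gives $(\sigma'-\sigma)^Td\ge0$, with strict inequality if $\sigma$ is not active at $y$. Since $\sigma'-\sigma\in A\cup\{0\}$,

$$(\sigma'-\sigma)^T\tilde d\ge 1\{\sigma\text{ is not active at }y\}.$$

Every constraint normal that is tight at $x$ has $a^Td\le0$, and hence $a^T\tilde d\le0$. Thus $\nu^T\tilde d\le0$, and similarly $\nu'^T\tilde d\ge0$. The claim follows from $u=\mathbb E(\sigma'-\sigma)+\nu'-\nu$. □

**Theorem 1** *Let $m=0$ and let Assumptions 1 and 2 hold. With probability at least $1-ce^{-\theta^2/c}$, the tilt rule gives a lossless run with memory at most $c\theta K^{1/2}$. The constant depends only on $n$, $M$ and $A'$, and not on the distribution.*

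*Proof* Work on $\mathscr E_\rho$ with $\rho=1/(4\kappa)$. Let $k$ be a checkpoint, let $l\ge k$, and let $x$ minimize $\hat F_l$ over $\mathscr X$. By induction, $x\in C$.

The function $\hat F_k-\hat F_l$ is $\tau_k/(2\kappa)$-Lipschitz. Hence $y_a$ minimizes

$$\hat F_l(z)-\tau_ka^Tz+\frac{\tau_k}{2\kappa}|z-y_a|$$

over $C$. By the subdifferential sum rule, it also minimizes $\hat F_l(z)-u^Tz$ for some $u$ with $|u-\tau_ka|\le\tau_k/(2\kappa)$.

Let $d=y_a-x$. If $a^Td<0$, then $u^T\tilde d\le-\tau_k+\tau_k/2<0$, contradicting Lemma 4. Thus $x$ remains in the region.

Lemma 4 also shows that $\sigma$ is inactive at $y_a$ with probability at most $(\kappa|a|+1)\tau_k$. By Lemma 3, at most $l|A|(2\kappa M+1)\tau_k$ of the first $l$ scenarios are unresolved on the new region. For $l\le2k$, this is at most $c\theta\sqrt K$. □

### 4.2 Binding Expectation Constraints

**Assumption 3 (Slater Point)** *Some $\bar x\in\mathscr X$ satisfies $\mathscr G_i(\bar x)\le-1/M$ for all $i$.*

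**Assumption 4 (Binding Constraints)** *For each $i$, some $x^i\in\mathscr X$ satisfies all constraints other than the $i$-th and has $\mathscr F(x^i)\le\mathscr F^*-1/M$.*

**Assumption 5 (Bounded Densities)** *For $i=0,\dots,m$ and distinct $v,v'\in V_i$, the variable $b_{iv}(w)-b_{iv'}(w)$ has a density bounded by $M$.*

These conditions require neither uniqueness nor second-order growth. Fix a solution $x^*$ and a multiplier $\lambda^*$. Evaluating $\mathscr L(\cdot,\lambda^*)\ge\mathscr F^*$ at $\bar x$ and at $x^i$ gives

$$\sum_i\lambda_i^*\le2M^2,\qquad\lambda_i^*\ge M^{-2}.\tag{3}$$

For a compact set $Y\subset\mathscr X$, let

$$\operatorname{hull}Y:=\Big\{x\in\mathscr X\ \Big|\ a^Tx\le\max_{y\in Y}a^Ty\ \ \forall a\in A\Big\}.$$

The *level rule* replaces $C$ by $C\cap\operatorname{hull}Y_k$, where

$$Y_k:=\{x\in C\mid F_k(x)\le F_k(x_k)+\tau_k,\ \ G_k(x)\le\tau_k\mathbf 1\}.$$

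This takes $|A|$ linear programs.

**Lemma 5** *Let Assumptions 2–5 hold. Let $\sigma_i(w)$ be the slope of $H_i(\cdot,w)$ that is active at $x^*$, which is almost surely unique. For every $y\in\mathscr X$,*

$$\operatorname{Prob}(\sigma_i\text{ is not active at }y)\le c\sqrt{\mathscr L(y,\lambda^*)-\mathscr F^*}.$$

*Proof* Define

$$D_i:=H_i(y,w)-H_i(x^*,w)-\sigma_i^T(y-x^*)\ge0.$$

This is positive exactly when $\sigma_i$ is inactive at $y$. Put $\lambda_0^*=1$. The function $\mathscr L(\cdot,\lambda^*)$ is minimized over $\mathscr X$ at $x^*$, where its gradient is $\sum_i\lambda_i^*\mathbb E\sigma_i$. Therefore

$$\sum_{i=0}^m\lambda_i^*\,\mathbb ED_i\le\mathscr L(y,\lambda^*)-\mathscr F^*.$$

If $0<D_i\le t$, then one of at most $M^2$ variables $(v-v')^Ty+b_{iv}-b_{iv'}$ lies in $(0,t]$. Assumption 5 and Markov's inequality give

$$\operatorname{Prob}(D_i>0)\le M^3t+\mathbb ED_i/t.$$

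Minimizing over $t$ and using (3) proves the claim. □

**Theorem 2** *Let Assumptions 1–5 hold. With probability at least $1-ce^{-\theta^2/c}$, the level rule gives a lossless run with memory at most $c\theta^{1/2}K^{3/4}$. The constant depends only on $n$, $m$ and $M$.*

*Proof* Suppose first that $\varepsilon_l\le1/M$. The point $x^*+M\varepsilon_l(\bar x-x^*)$ is then feasible for (2) at time $l$. Moreover, by (3), every feasible point of that problem has $\mathscr F\ge\mathscr F^*-2M^2\varepsilon_l$. Its optimal value $f_l$ thus satisfies

$$|f_l-\mathscr F^*|\le(2M^2+1)\varepsilon_l.\tag{4}$$

Work on $\mathscr E_\rho$ with $\rho=1/(4M^2+4)$, and consider a checkpoint $k$. If $\rho\tau_k>1/M$, then $\tau_k>4M$. The region does not change, and $C_k^*=\mathscr X$ meets the requirement of Lemma 2.

Otherwise (4) applies to all $l\ge k$. A solution $x$ at such a time satisfies $\hat G_k(x)\le2\rho\tau_k\mathbf 1$ and

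$$\hat F_k(x)\le f_l+2\rho\tau_k\le f_k+(4M^2+4)\rho\tau_k=f_k+\tau_k.$$

By induction $x\in C$, so $x\in Y_k$ and the invariant is preserved.

By (4), $Y_k$ lies in the nonrandom set

$$Y_k^*:=\{y\in\mathscr X\mid\mathscr F(y)\le\mathscr F^*+2\tau_k,\ \ \mathscr G(y)\le2\tau_k\mathbf 1\}.$$

On this set, $\mathscr L(y,\lambda^*)-\mathscr F^*\le(2+4M^2)\tau_k$. Let $y_a$ maximize $a^Ty$ over $Y_k^*$, and put $C_k^*=\operatorname{hull}Y_k^*$. By Lemma 3, a scenario can be unresolved on $C_k^*$ only if some $\sigma_i$ is inactive at some $y_a$. By Lemma 5, this has probability at most $c\sqrt{\tau_k}$. Lemma 2 applies with $\alpha=1/2$. □

### 4.3 Calm Solutions

Linear recourse is not assumed in this subsection. The *box rule* replaces $C$ by $C\cap B(x_k,\tau_k)$.

**Assumption 6 (Calmness)** *There is an $x^*$ such that, whenever $|u|+|b|\le1/M$, every solution of*

$$\underset{x\in\mathscr X}{\text{minimize}}\ \ \mathscr F(x)-u^Tx\quad\text{subject to}\quad\mathscr G(x)\le b\tag{5}$$

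*lies within $M(|u|+|b|)$ of $x^*$.*

**Assumption 7 (Margin)** *For all $h>0$, a scenario is unresolved on $\mathscr X\cap B(x^*,h)$ with probability at most $Mh$.*

**Lemma 6** *Under Assumptions 3 and 6, there is a $c_0$ such that every solution of (2) lies within $c_0\varepsilon_k$ of $x^*$, and (2) is feasible when $c_0\varepsilon_k<M$.*

*Proof* Let $\varepsilon_k\le1/(2M)$. Then $\bar x$ has slack at least $1/(2M)$ in (2). A solution $\hat x$ therefore has a multiplier $\hat\lambda$ with $\sum_i\hat\lambda_i\le4M^2$.

The sampled Lagrangian differs from $\mathscr L(\cdot,\hat\lambda)$ by a $(1+4M^2)\varepsilon_k$-Lipschitz function. As in the proof of Theorem 1, $\hat x$ minimizes $\mathscr L(z,\hat\lambda)-u^Tz$ over $\mathscr X$ for some $u$ with $|u|\le(1+4M^2)\varepsilon_k$.

Put $b=\mathscr G(\hat x)-\hat G_k(\hat x)$. Feasibility and complementary slackness carry over, so $(\hat x,\hat\lambda)$ is a primal-dual solution of (5). Assumption 6 proves the claim for small $\varepsilon_k$. Since $\mathscr X$ has diameter at most $M$, enlarging $c_0$ covers all other values. □

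**Theorem 3** *Let Assumptions 1, 3, 6 and 7 hold. With probability at least $1-ce^{-\theta^2/c}$, the box rule gives a lossless run with memory at most $c\theta K^{1/2}$.*

*Proof* Work on $\mathscr E_\rho$ with $\rho=1/(2c_0)$. All solutions at times $l\ge k$ lie within $\tau_k/2$ of $x^*$. They therefore lie in $B(x_k,\tau_k)$, and this box lies in $B(x^*,2\tau_k)$. If (2) is infeasible at checkpoint $k$, then $\tau_k\ge2M$, so $\mathscr X\subset B(x^*,2\tau_k)$. Lemma 2 applies with $\alpha=1$ and $C_k^*=\mathscr X\cap B(x^*,2\tau_k)$. □

## 5 Lower Bounds

An *algebraic algorithm with $s$ registers* reads the scenarios once, in order. Between scenarios it keeps $s$ real numbers and a finite bit string of unrestricted length. Within a step it may use any finite number of temporary values, random bits, comparisons, arithmetic operations and real roots of polynomials. It may also use countably many real constants that depend on $K$ and on the distribution.

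The steps in Section 3 are semialgebraic once minimizers and representatives are selected by a fixed semialgebraic rule. By quantifier elimination, that algorithm belongs to this class and uses a fixed number of registers per stored scenario.

Let $\mathbb F$ be the countable field generated by the constants and the problem data. All random bits are conditioned on. In the instances below, scenario coordinates are independent, and each has a density apart from possible atoms in $\mathbb F$. The scenarios after time $h$ are called *later*.

**Lemma 7** *Let $\xi_1,\dots,\xi_N$ be determined by the first $h$ scenarios and algebraically independent over $\mathbb F$. There is a set $\mathscr I$ of at most $s$ indices, determined by those scenarios, with the following property. Almost surely, if $\xi_j$ is algebraic over the field generated by $\mathbb F$, the output and the later scenarios, then $j\in\mathscr I$.*

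*Proof* Let $R$ be the register contents at time $h$, and let $\mathscr I$ index the $\xi_j$ that are algebraic over $\mathbb F(R)$. This field has transcendence degree at most $s$ over $\mathbb F$, so $|\mathscr I|\le s$.

The output is algebraic over the field generated by $\mathbb F(R)$ and the later scenarios. Hence so is any $\xi_j$ as in the statement. The later coordinates that are not atoms are almost surely algebraically independent over the countable field $\mathbb F(R,\xi_1,\dots,\xi_N)$. Clearing denominators in a polynomial equation for $\xi_j$ and comparing coefficients of monomials in those coordinates gives a nonzero equation over $\mathbb F(R)$. □

**Lemma 8** *Let the scenarios be real, and let $L_K/K\to q\in(0,1)$. Suppose that the $q$-quantile lies in an open interval on which the distribution has a positive density and no atoms. For each $\delta>0$ there is a $c_\delta>0$ such that, for large $K$ and $s\le c_\delta\sqrt K$, the order statistic $w_{(L_K)}$ is algebraic over $\mathbb F(\text{output})$ with probability at most $\delta$.*

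*Proof* Take $h=\lfloor(1-\eta)K\rfloor$, and apply Lemma 7 to the first $h$ scenarios that are not atoms. With probability $1-\eta-o(1)$, the order statistic is one of them and lies in a fixed small neighborhood of the quantile.

Given the first $h$ scenarios, a specified $w_j$ in that neighborhood has rank $L_K$ only if a prescribed number of later scenarios fall below it. This binomial event has probability at most $c/\sqrt{\eta K}$. The total probability is thus at most $\eta+o(1)+cs/\sqrt{\eta K}$. Take $\eta=\delta/2$. □

For the other bounds, let $w=(a,\zeta)$, where the scalar $a$ has a density and $\zeta$ is independent and uniform on $[-1,1]$. Put

$$\psi(x):=K^{-1}\sum_{j\le K}|x-a_j|,\qquad\bar\zeta:=K^{-1}\sum_{j\le K}\zeta_j,\qquad h:=\lfloor K/2\rfloor .$$

**Lemma 9** *Suppose that, on an event $E$, problem (2) at time $K$ has a unique solution, and that one of its coordinates $x$ lies in a fixed interval $I$. Suppose also that:*

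- *on $E$, $\psi(x)+\bar\zeta$ is algebraic over $\mathbb F(\text{solution})$;*
- *the density of $a$ is at least $\nu$ on $I$;*
- *$\operatorname{Prob}(E,\ x\in U\mid w_1,\dots,w_h)\le D|U|$ for all Borel sets $U$, where $|U|$ is Lebesgue measure.*

*Then, for every $L>0$, an algebraic algorithm with $s$ registers returns the solution with probability at most*

$$\operatorname{Prob}(E^c)+D|I|e^{-L}+\frac{(s+1)LD}{h\nu}.\tag{6}$$

*Proof* The ordered points $a_{(1)}<\dots<a_{(h)}$ from the first $h$ scenarios divide the line into gaps numbered $0,\dots,h$. On gap $j$,

$$\sum_{i\le h}\big(|x-a_i|+\zeta_i\big)=(2j-h)x+\xi_j,\qquad\xi_j:=\sum_{i=j+1}^ha_{(i)}-\sum_{i=1}^ja_{(i)}+\sum_{i\le h}\zeta_i.$$

Since $\xi_{j-1}-\xi_j=2a_{(j)}$, the numbers $\xi_0,\dots,\xi_h$ generate the same field as $a_1,\dots,a_h$ and $\sum_{i\le h}\zeta_i$. They are therefore almost surely algebraically independent over $\mathbb F$.

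Suppose that $E$ occurs, the output is correct, and $x$ lies in gap $j$. Then $\xi_j$ is algebraic over the field in Lemma 7. Thus $x\in U$, where $U$ is the intersection of $I$ with at most $s$ gaps determined by the first $h$ scenarios.

Let $\ell=L/(h\nu)$. A point $z\in U$ is either within $\ell$ of the right end of its gap or of $I$, or else $(z,z+\ell]\subset I$ contains none of $a_1,\dots,a_h$. Hence

$$\mathbb E|U|\le(s+1)\ell+|I|e^{-h\nu\ell},$$

which gives (6). □

**Theorem 4** *For every $\delta>0$ there is a $c_\delta>0$ with the following property. For all large odd $K$, each class below, with $n\le4$ and $M=10$, contains a problem on which every algebraic algorithm with the stated number of registers solves (2) at time $K$ with probability at most $\delta$.*

- *(a) Assumptions 1 and 2, with $m=0$ and $s\le c_\delta K^{1/2}$.*
- *(b) Assumptions 1–5, with $m=1$ and $s\le c_\delta K^{3/4}$.*
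- *(c) Assumptions 1–4, with $m=1$ and $s\le c_\delta K$.*
- *(d) Assumptions 1–3 and 5, with $m=2$ and $s\le c_\delta K$.*

*Proof* For (a), minimize $\mathbb E|x-w|$ over $[-1,1]$, with $w$ uniform on this interval. The SAA solution is the sample median, so Lemma 8 applies.

For (b) and (c), consider

$$\begin{aligned}\underset{x\in[-1,1],\ y\in[0,1]^2}{\text{minimize}}\quad&-\mu x+2y_1-y_2/2\\ \text{subject to}\quad&\mathbb E\big[|x-a|+\zeta\big]-y_1+y_2\le\beta,\end{aligned}$$

where $\beta:=\mathbb E|x^\circ-a|$. Fix a large $u\ge1$, and choose the data as follows.

- In (b), $a$ is uniform on $[-1,1]$, $\mu=x^\circ=uK^{-1/4}$, and $I=[2\mu/3,3\mu/2]$.
- In (c), $\mu=3/4$, $x^\circ=0$, and $I=[-uK^{-1/2},uK^{-1/2}]$. The variable $a$ is uniform on $[-1,-1/2]$ with probability $3/4$, and uniform on $I$ otherwise.

In both cases the derivative of $\mathbb E|x-a|$ at $x^\circ$ equals $\mu$. Hence $(x^\circ,0,0)$ is optimal with multiplier one. Raising $y_1$ to one verifies Assumption 3, and raising $y_2$ to one verifies Assumption 4. Assumption 5 holds in (b).

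Let $E$ be the event that both of the following hold:

- the one-sided derivatives of $\psi$ on $I$ lie in $(\mu/2,2\mu)$;
- $\psi+\bar\zeta-\beta$ changes sign on $I$.

The derivatives of $\psi$ differ from their means by $O_P(K^{-1/2})$ uniformly. Those means lie in $[2\mu/3,3\mu/2]$ on $I$. The first condition therefore has probability $1-o(1)$.

At the endpoints of $I$, the means of $\psi+\bar\zeta-\beta$ have opposite signs and magnitude at least $u/(4\sqrt K)$. In (b), this follows from $\mathbb E|x-a|=(1+x^2)/2$. In (c), it follows from the derivative bound. The variances are at most $2/K$, so Chebyshev's inequality gives

$$\operatorname{Prob}(E^c)\le c/u^2+o(1).$$

On $E$, let $x\in I$ be the root of $\psi(x)+\bar\zeta=\beta$. The point $(x,0,0)$ satisfies the optimality conditions with a multiplier in $(1/2,2)$. That multiplier forces $y=0$ in every solution, and $x$ is then the largest feasible value. The solution is thus unique, and $\psi(x)+\bar\zeta=\beta\in\mathbb F$.

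A sum of $N$ independent uniform variables on $[-1,1]$ has density at most $c/\sqrt N$, by Fourier inversion. Given all the $a_j$ and $\zeta_1,\dots,\zeta_h$, the density of $\bar\zeta$ is therefore at most $c\sqrt K$. On $E$, the function $\psi$ is $2\mu$-Lipschitz on $I$. Lemma 9 applies with $D=c\mu\sqrt K$, and with $\nu=1/2$ in (b) and $\nu=\sqrt K/(8u)$ in (c).

For (d), let $a$ be uniform on $[-1,1]$, let $\mu=uK^{-1/2}$, and add a variable $t\in[-2,4]$:

$$\begin{aligned}\text{minimize}\quad&-\mu x+2y_1-y_2/2+\mu t/4\\ \text{subject to}\quad&\mu x+\mathbb E\zeta-y_1+y_2\le0,\qquad\mathbb E\big[|x-a|+\zeta\big]\le t.\end{aligned}$$

Assumptions 3 and 5 hold. Let $E=\{|\bar\zeta|<\mu/2\}$, so that $\operatorname{Prob}(E^c)\le c/u^2$. On $E$, the point

$$x=-\bar\zeta/\mu,\qquad y=0,\qquad t=\psi(x)+\bar\zeta$$

satisfies the optimality conditions with multipliers $1-g/4\in[3/4,5/4]$ and $\mu/4$, where $g\in\partial\psi(x)$. These multipliers force $y=0$ and make both constraints tight, so the solution is unique. Lemma 9 applies with $I=[-1/2,1/2]$, $D=cu$ and $\nu=1/2$.

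In all three cases $D|I|\le cu^2$. The ratio $D/(h\nu)$ is at most $cuK^{-3/4}$ in (b), and at most $cu/K$ in (c) and (d). Choosing $u$ large, then $L$ large, and finally $c_\delta$ small makes (6) less than $\delta$. □

## 6 Application: Risk-Averse Generator Dispatch

In the model of [1], $x=(p,t)$ ranges over a box $\mathscr P\times\mathscr T$, the scenario is the available renewable power $r$, and

$$F=\varphi_0(p)+Q(p,r),\qquad G=(1-\gamma)t+\big(Q(p,r)-Q^{\max}-t\big)_+,$$

$$Q(p,r)=\min\{\varphi_1(g-p)\mid g\in\mathscr D(r)\}.$$

Here $\gamma\in(0,1)$, and $\varphi_0,\varphi_1$ are strongly convex quadratics. The set $\mathscr D(r)$ contains the generator outputs that can be balanced on the network. It has a polyhedral graph and grows with $r$, because renewable power can be curtailed. The vector $r$ is the projection of a Gaussian vector onto a full-dimensional box $\mathscr R=[0,r^{\max}]$.

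**Assumption 8 (Nondegenerate Dispatch)** *The set $\mathscr D(0)$ is nonempty, and the Gaussian covariance is positive definite. A Slater point exists, and zero is not a Lagrange multiplier. At some solution $x^*=(p^*,t^*)$, the value $t^*$ is interior to $\mathscr T$, and $Y:=Q(p^*,r)$ has no atom at $v^*:=Q^{\max}+t^*$.*

The function $Q$ is jointly convex and piecewise quadratic on finitely many polyhedra [22, Proposition 11.32]. It is nonincreasing in $r$. As a Moreau envelope in the metric of $\varphi_1$, it has a gradient in $p$ that is Lipschitz uniformly in $r$. In particular, Assumption 1 holds.

Fix the finitely many hyperplanes that bound the pieces of $Q$. On a given face of $\mathscr R$, the equation of such a hyperplane may involve only $p$. All equations obtained in this way divide $\mathscr X$ into finitely many cells according to their signs. Let $\mathscr V$ consist of the functions that are polynomials of degree at most two on each cell. In this section, constants may depend on the instance.

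**Lemma 10** *Under Assumption 8, for small $h>0$, each of the intervals $(v^*-h,v^*)$ and $(v^*,v^*+h)$ contains $Y$ with probability between $h/c$ and $ch$. Moreover, Assumption 7 holds for a sufficiently large $M$.*

*Proof* The multiplier is positive, so $t^*$ minimizes $\mathscr G(p^*,\cdot)$ over $\mathscr T$. Hence $\operatorname{Prob}(Y>v^*)=1-\gamma$, and $q:=Q(p^*,\cdot)$ takes values on both sides of $v^*$.

Choose two equal small balls inside $\mathscr R$ on which $q$ is, respectively, below and above $v^*$. Since $q$ is Lipschitz, each of the parallel segments joining them spends length at least $h/c$ in each of the two level bands. The Gaussian density is bounded below inside $\mathscr R$, which gives the lower bounds.

On the relative interior of each face, $r$ has a bounded density. The minimum of $q$ on the face is attained at its largest vertex. Every vertex has positive probability, so this minimum differs from $v^*$. If it exceeds $v^*$, the face contributes nothing for small $h$.

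Otherwise write the minimum as $v^*-\eta$. By convexity, scaling the face about that vertex by $(\eta-2h)/(\eta+h)$ maps $\{q\le v^*+h\}$ into $\{q\le v^*-2h\}$. The band $\{|q-v^*|\le h\}$ therefore has volume $O(h)$ in the face. This gives the upper bounds.

On each face, a hyperplane whose equation involves $r$ meets $B(p^*,h)\times\{r\}$ with probability $O(h)$. If none does and $|Y-v^*|>ch$, then $Q(\cdot,r)$ is quadratic on each cell within the box, and the positive part in $G$ does not switch. The scenario is then resolved. □

**Lemma 11** *Under Assumption 8, Assumption 6 holds for a sufficiently large $M$, and the multipliers of (5) are positive for small $(u,b)$.*

*Proof* The function $G(\cdot,r)$ has a uniformly Lipschitz gradient on $B(x^*,h)$ unless $|Y-v^*|\le ch$. By Lemma 10, $\mathscr G$ is differentiable at $x^*$, and on bounded sets its subgradients at $x$ lie within $c|x-x^*|$ of $\nabla\mathscr G(x^*)$. The same holds for $\mathscr F$. The multipliers form a compact interval

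$$\Lambda^*=\{\lambda\ge0\mid-\nabla\mathscr F(x^*)-\lambda\nabla\mathscr G(x^*)\in N_{\mathscr X}(x^*)\}\subset(0,\infty).$$

For $\lambda\in\Lambda^*$, let $W$ be $\mathscr L(\cdot,\lambda)$ minus its linearization at $x^*$. On bounded sets, uniformly in $\lambda$,

$$|p-p^*|^2/c\le W(x)\le c|x-x^*|^2,\qquad W(p^*,t)\ge|t-t^*|^2/c.$$

The first bound uses strong convexity of $\varphi_0$, and the last uses Lemma 10. Convexity gives

$$2W\big(p^*,(t+t^*)/2\big)\le W(p,t)+W(2p^*-p,t^*).$$

Hence $W(x)\ge|t-t^*|^2/c-c|p-p^*|^2$. Combining this with the first bound and the optimality of $x^*$ yields

$$\mathscr L(x,\lambda)-\mathscr L(x^*,\lambda)\ge W(x)\ge|x-x^*|^2/c\qquad\text{on }\mathscr X.\tag{7}$$

In particular, $x^*$ is the only solution.

Let $(\hat x,\hat\lambda)$ solve (5), and put $\epsilon=|u|+|b|$. By the Slater condition, $\hat\lambda$ stays bounded and $\hat x\to x^*$ as $\epsilon\to0$. Since $\mathscr X$ is polyhedral, $N_{\mathscr X}(\hat x)\subset N_{\mathscr X}(x^*)$ for small $\epsilon$. Thus $\hat\lambda$ satisfies the linear system defining $\Lambda^*$ up to a residual $c(\epsilon+|\hat x-x^*|)$.

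Hoffman's theorem bounds the distance to a nonempty polyhedron by a multiple of the residual [23]. It provides $\lambda\in\Lambda^*$ with

$$|\hat\lambda-\lambda|\le c(\epsilon+|\hat x-x^*|).$$

Hence $\hat\lambda>0$ and $\mathscr G(\hat x)=b$ for small $\epsilon$. Using (7) and $\mathscr G(x^*)=0$,

$$\begin{aligned}|\hat x-x^*|^2/c&\le\mathscr L(\hat x,\hat\lambda)-\mathscr L(x^*,\hat\lambda)+(\lambda-\hat\lambda)b\\&\le\epsilon|\hat x-x^*|+c\epsilon(\epsilon+|\hat x-x^*|).\end{aligned}$$

It follows that $|\hat x-x^*|\le c\epsilon$. □

**Theorem 5** *Under Assumption 8, the box rule gives a lossless run with memory at most $c\theta\sqrt K$, with probability at least $1-ce^{-\theta^2/c}$. Conversely, there is a fixed single-node instance satisfying Assumption 8 with the following property. For every $\delta>0$ and all large odd $K$, algebraic algorithms with at most $c_\delta\sqrt K$ registers solve (2) at time $K$ with probability at most $\delta$.*

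*Proof* The first statement follows from Theorem 3 and Lemmas 10 and 11.

For the second, take one node with load $3$ and $\mathscr P=[0,3]$. Let $\varphi_0$ and $\varphi_1$ both be the square function. Let $r$ be a Gaussian with mean $1/2$ and standard deviation $1/5$, projected onto $[0,1]$. Then $Q=(3-p-r)_+^2$. Set

$$\gamma=0.95,\qquad Q^{\max}=\operatorname{CVaR}_\gamma\big((3/2-r)^2\big),\qquad\mathscr T=[-Q^{\max},0].$$

The risk constraint amounts to $p\ge3/2$, while the unconstrained minimizer is $5/4$. Since $\operatorname{Prob}(r=0)<0.05$, the $0.05$-quantile of $r$ lies in $(0,1)$. Thus $0<v^*<Q^{\max}$, and $v^*$ is not an atom. A Slater point is given by $p=3$ and any small negative $t$. Assumption 8 therefore holds.

By Lemmas 1 and 11 and the proof of Lemma 6, with probability tending to one every SAA solution $(p,t)$ is near $x^*$ and has a positive multiplier. Then $t$ minimizes $\hat G_K(p,\cdot)$. Since $K/20$ is not an integer,

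$$Q^{\max}+t=\big(3-p-r_{(L_K)}\big)^2,\qquad L_K=\lceil K/20\rceil.$$

A correct output thus determines $r_{(L_K)}$ algebraically, and Lemma 8 applies. □

## 7 Conclusions

The memory needed to make hybrid approximation exact in one pass has been determined, up to constants, for the classes in Table 1. With linear recourse and no expectation constraints, the order $K^{1/2}$ suffices for every distribution. A single expectation constraint raises the worst case to $K^{3/4}$, even with bounded kink densities and multipliers bounded away from zero and infinity. Without the density bound, no algebraic algorithm improves on the order $K$ obtained by storing the sample. Nondegenerate instances of the dispatch model in [1] require only the order $K^{1/2}$.

The analysis holds the dimension fixed. The constants, the set $A$ and the space $\mathscr V$ can be large for realistic networks, and no numerical experiments are reported. Directions for further work include the dependence on dimension, data-driven choices of $\theta$, the effect of additional passes under expectation constraints, and finite-precision versions of the lower bounds.
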